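# The Standard Distributional Limit of the Debiased Lasso: An Exact Law and a Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Javanmard and Montanari base their test for high-dimensional regression on a property that they call the *standard distributional limit*: after debiasing, the errors of the Lasso have a Gaussian empirical distribution. For Gaussian designs with $n$ proportional to $p$, this is known when the covariance is well conditioned and the signal is sparse enough. We ask for exactly which covariances it is true.

Neither the condition number nor sparsity enters the answer. Under the usual normalizations, the limit holds if and only if the mean squared partial correlation of the covariates tends to zero. The fixed point equations predicted by the replica method hold in either case.

We derive this from an exact finite-sample formula, valid for every positive definite covariance and every convex penalty with a unique minimizer. A standardized debiased estimator has a density equal to the standard Gaussian density times an explicit Poisson weight. Its law is therefore dominated by a multiple of the Gaussian measure. The multiple depends only on the fraction of degrees of freedom used by the fit, which the statistician observes.

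## 1 Introduction

Consider the linear model

$$y=X\theta_0+w,\qquad w\sim \mathsf N(0,\sigma^2I_n),$$

where $\sigma>0$ and $X\in\mathbb R^{n\times p}$ is independent of $w$, with i.i.d. rows $\mathsf N(0,\Sigma)$, $\Sigma\succ0$. Let

$$\hat\theta=\arg\min_{\theta\in\mathbb R^p}\Big\{\frac1{2n}\|y-X\theta\|^2+J(\theta)\Big\},\qquad r=y-X\hat\theta. \tag{1}$$

The main example is the Lasso, $J(\theta)=\lambda\|\theta\|_1$ with $\lambda>0$. Writing $\Omega=\Sigma^{-1}$, Javanmard and Montanari [1] debias it as

$$\hat\theta^u=\hat\theta+\frac{\mathsf d}{n}\,\Omega X^{\mathsf T}r,\qquad \mathsf d=\Big(1-\frac{\|\hat\theta\|_0}{n}\Big)^{-1}. \tag{2}$$

Their SDL-test treats the quantities

$$T_i=\frac{\hat\theta^u_i-\theta_{0,i}}{\hat\tau\sqrt{\Omega_{ii}}},\qquad \hat\tau=\frac{\mathsf d\,\|r\|}{n}, \tag{3}$$

as standard normal. (They use a median-based scale, which is asymptotically equivalent to $\hat\tau$.) The guarantees for this test assume a *standard distributional limit*, whose main content is that the empirical distribution of the $T_i$ tends to $\mathsf N(0,1)$. For $n$ proportional to $p$ and general $\Sigma$, this property is supported in [1] by a replica calculation.

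Two cases indicate what can be expected.

- If the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$ and the signal is sparse enough, the property holds. This was proved by Celentano, Montanari and Wei [3], after the case $\Sigma=I$ in [2, 4].
- If $\theta_0=0$ and $\lambda=\infty$, the vector $(T_i)$ is exactly $\mathsf N(0,R)$, where
$$R_{ij}=\Omega_{ij}\big/\sqrt{\Omega_{ii}\Omega_{jj}}.$$
Up to sign, the off-diagonal entries of $R$ are the partial correlations of the covariates. The empirical distribution of such a vector tends to $\mathsf N(0,1)$ if and only if [5]
$$\frac1{p^2}\sum_{i,j=1}^pR_{ij}^2\longrightarrow0. \tag{4}$$

Many designs satisfy (4) and are badly conditioned. Examples include equicorrelated covariates, factor models, and nearly singular sparse graphical models. On such designs the Lasso could conceivably fail to be Gaussian for reasons that the second case does not reveal. This leads to our question.

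> **Q:** *For which covariance matrices does the standard distributional limit hold?*

We show that (4) is the only obstruction. The reason is an inequality that holds for all $n$, $p$, $\Sigma$, $\theta_0$, $\sigma$ and $\lambda$. A slight modification $z$ of $\Sigma^{1/2}(\hat\theta^u-\theta_0)/\hat\tau$ satisfies

$$\mathbb P(z\in A,\ \mathsf d\le D)\le 6\sqrt D\;\mathbb P\big(\mathsf N(0,I_p)\in A\big)$$

for every Borel set $A$ and every $1\le D\le n$.

The results are arranged as follows.

**Section 2: A necessary and sufficient condition.** We answer Q in the proportional regime and establish the replica equations without eigenvalue or sparsity assumptions. We also show that the replica claim of [1] needs (4) as an additional hypothesis.

**Section 3: Finite-sample theory.** We state the domination inequality and the exact law behind it. Both cover general convex penalties, with the factor $\mathsf d$ predicted in [1, Appendix D]. They yield concentration bounds with numerical constants for any subset of the statistics $T_i$.

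**Section 4: Discussion.** We compare the exact law with the Gaussian min-max theorem and examine the dependence on $\mathsf d$.

Section 5 contains the proofs.

Our treatment has two limitations. It uses Gaussianity of both the design and the noise, and the statistics (3) require $\Sigma$ to be known. It also concerns the joint behavior of many coordinates, and does not assert normality of one prescribed $T_i$.

### 1.1 Further related work

Debiasing was developed in [6, 7] as well as in [1]. For Gaussian designs with $s_0=\|\theta_0\|_0$ much smaller than $n$, the sample size conditions were sharpened in [8, 9].

In the proportional regime, the closest result is that of [3]. It rests on Gordon's comparison inequality [10], in the convex form of [11, 12]. Its constants depend on the extreme eigenvalues of $\Sigma$, on the tuning and noise levels, and on the distance from the Donoho–Tanner phase transition. Bellec and Zhang [13] use Stein identities to obtain normality in most individual directions, under strong convexity or under sparsity and eigenvalue conditions. Liu [14] studies the stability of debiased estimators beyond Gaussian designs. Estimation of the test error by $n\hat\tau^2$ appears in [15, 4, 16]. To our knowledge, none of these works gives a necessary and sufficient condition on $\Sigma$ for the standard distributional limit, or a Gaussian approximation whose constants are free of the model parameters.

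Our proof computes the density of an estimator from its optimality conditions. This idea is classical [17], and Zhou [18] applied it to the Lasso with a fixed design. In the form of the Kac–Rice formula, it has been used to analyze high-dimensional empirical risks at exponential accuracy [19, 20]. Exact formulas for noiseless recovery probabilities come from conic integral geometry [21]. We also use Minty's parametrization of a subdifferential [22] and the rank-one calculation of expected determinants familiar from [23]. The new step is a change of variables after which the expected Kac–Rice determinant, divided by the Jacobian, is a mixture of Poisson probabilities.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_\Sigma^2=\langle x,\Sigma x\rangle$. The standard Gaussian measure on $\mathbb R^k$ is $\gamma_k$, and $Z$ denotes a standard Gaussian variable or vector. We set $\mathrm{Poi}_m(j)=e^{-m}m^j/j!$, with value zero for $j<0$. In asymptotic statements, $c$ and $C$ are positive constants that do not depend on $p$.

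Since $R\succeq0$ has trace $p$, we have $\|R\|^2\le\sum_{i,j}R_{ij}^2\le p\|R\|$. Thus (4) is equivalent to $\|R\|=o(p)$.

## 2 A necessary and sufficient condition

In this section $\hat\theta$ is the Lasso, and the instance $(\Sigma,\theta_0,n,\sigma)$ depends on $p\to\infty$.

### 2.1 Asymptotic analysis

**Definition 2.1.** The sequence has a *standard distributional limit* if, for some deterministic $\tau=\tau(p)>0$, the following hold weakly in probability.

1. The empirical distribution of $\big(\theta_{0,i},(\hat\theta^u_i-\theta_{0,i})/\tau,\Omega_{ii}\big)_{i\le p}$ tends to the law of $(\Theta_0,\Upsilon^{1/2}Z,\Upsilon)$, for some pair $(\Theta_0,\Upsilon)$ independent of $Z$.
2. The empirical distribution of $\big(\mathsf d\,r_i/(\tau\sqrt n)\big)_{i\le n}$ tends to $\mathsf N(0,1)$.

This is Definition 4.1 of [1], with two changes. We fix $\mathsf d$ at the value (2), which is the one used in the test and in the replica claim. We also use convergence in probability, which does not depend on how instances of different dimensions are coupled.

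To state the replica equations, define for $\tau,d>0$ and $x\in\mathbb R^p$

$$H_{\tau,d}(x)=\arg\min_{h\in\mathbb R^p}\Big\{\frac1{2d}\|h-\tau x\|^2+\lambda\|\theta_0+\Sigma^{-1/2}h\|_1\Big\}.$$

**Theorem 2.2.** *Fix $\lambda>0$ and assume:*

- *(i) $n/p\to\delta\in(0,\infty)$;*
- *(ii) $\sigma^2/n\to\sigma_0^2\in(0,\infty)$;*
- *(iii) $\max_i\Sigma_{ii}$, $\|\theta_0\|_\Sigma^2/p$ and $\|\theta_0\|_1/p$ are bounded.*

*Then the following hold.*

*(a) There are deterministic sequences $\tau_p,d_p\in[c,C]$ such that $\hat\tau=\tau_p+O_{\mathbb P}(n^{-1/2})$ and $\mathsf d=d_p+O_{\mathbb P}(n^{-1/2})$. With $H=H_{\tau_p,d_p}$, they satisfy*

$$\tau_p^2=\frac{\sigma^2+\mathbb E\|H(Z)\|^2}{n}+O(n^{-1/2}),\qquad \frac1{d_p}=1-\frac{\mathbb E\langle Z,H(Z)\rangle}{n\tau_p}+O(n^{-1/2}). \tag{5}$$

*(b) The empirical distribution of $T_1,\dots,T_p$ tends to $\mathsf N(0,1)$ weakly in probability if and only if (4) holds.*

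*(c) Suppose the empirical distribution of $(\theta_{0,i},\Omega_{ii})_{i\le p}$ converges weakly to a probability law. Then the sequence has a standard distributional limit if and only if (4) holds.*

Assumptions (i) and (ii) are the scaling of [1]. Assumption (iii) bounds the variances of the covariates, the signal-to-noise ratio, and the average size of a coefficient. The signal may be dense. The extra hypothesis in (c) is itself part of Definition 2.1. Equations (5) are the two saddle point equations of [1, Appendix D], and they do not require (4).

### 2.2 Examples

Since $\Omega_{ii}\ge1/\Sigma_{ii}$, we have $\|R\|\le\max_i\Sigma_{ii}/\lambda_{\min}(\Sigma)$. Hence (4) holds whenever $p\,\lambda_{\min}(\Sigma)\to\infty$, however large $\lambda_{\max}(\Sigma)$ is. Since $|R_{ij}|\le1$, it also holds for every Gaussian graphical model with $o(p^2)$ edges, whatever its spectrum.

The threshold $1/p$ cannot be improved. Take

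$$\Sigma=I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{p+1},\qquad \Omega=I+\mathbf 1\mathbf 1^{\mathsf T}.$$

Then $\lambda_{\min}(\Sigma)=1/(p+1)$ and $R_{ij}=1/2$ for $i\ne j$. The standard distributional limit therefore fails for every $\lambda$ and every signal allowed by (iii), although all ordinary correlations are $O(1/p)$.

With $\theta_0=0$, this example satisfies the hypotheses of Replica Method Claim 4.6 of [1]. These require convergence, together with the gradient, of

$$\mathfrak E^{(p)}(a,b)=\frac1p\,\mathbb E\min_\theta\Big\{\frac b2\|\Sigma^{1/2}\theta-\sqrt a\,Z\|^2+\lambda\|\theta\|_1\Big\}.$$

For $\Sigma=I$, the primal and dual solutions have i.i.d. symmetric coordinates. The present $\Sigma^{1/2}$ only subtracts a fraction of the coordinate mean, which is $O_{\mathbb P}(p^{-1/2})$ for both. Using them as trial points, with the dual one rescaled by $1-o_{\mathbb P}(1)$, shows that $\mathfrak E^{(p)}$ has the same smooth limit as for $\Sigma=I$. The gradients converge by concavity in $b$ and convexity in $\sqrt a$. So (4) must be added to that claim.

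## 3 Finite-sample theory

In this section $n,p\ge1$, $\Sigma\succ0$, $\theta_0$ and $\sigma>0$ are arbitrary. The penalty $J:\mathbb R^p\to\mathbb R$ is any convex function with exactly one minimizer. Lemma 3.4 shows that, almost surely, $\hat\theta$ is unique and $r\ne0$.

### 3.1 Gaussian domination

We first define $\mathsf d$ for a general penalty. Let

$$f(h)=nJ(\theta_0+\Sigma^{-1/2}h),\qquad h(q)=\arg\min_h\Big\{\tfrac12\|q-h\|^2+f(h)\Big\},\qquad v(q)=q-h(q).$$

The map $q\mapsto(h(q),v(q))$ is a bijection from $\mathbb R^p$ onto the graph of $\partial f$ [22]. The proximal map $h(\cdot)$ is 1-Lipschitz. Almost everywhere, it has a symmetric Jacobian $P(q)$ with $0\preceq P(q)\preceq I$.

Set

$$\hat h=\Sigma^{1/2}(\hat\theta-\theta_0),\qquad \hat v=\Sigma^{-1/2}X^{\mathsf T}r,\qquad \hat q=\hat h+\hat v.$$

Optimality in (1) means $\hat v\in\partial f(\hat h)$, so $\hat h=h(\hat q)$ and $\hat v=v(\hat q)$. The vector $\hat q$ has a density by Lemma 3.4, so $P=P(\hat q)$ exists almost surely. Define $\mathsf d\ge1$ by

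$$\frac n{\mathsf d}+\mathrm{df}\Big(\frac n{\mathsf d}\Big)=n,\qquad \mathrm{df}(x)=\mathrm{Tr}\big[xP(I-P+xP)^{-1}\big], \tag{6}$$

and put $\mathsf d=\infty$ if there is no solution. There is at most one solution, because $\mathrm{df}$ is nondecreasing. We define $\hat\theta^u$, $\hat\tau$ and $T_i$ by (2) and (3) with this $\mathsf d$.

For the Lasso, $h(q)$ is, up to translation, a Lasso fit with the invertible design $\Sigma^{1/2}$. Its Jacobian is almost everywhere the orthogonal projector onto the span of the active columns [24]. Hence $\mathrm{df}\equiv\|\hat\theta\|_0$, and (6) reduces to (2). For twice continuously differentiable $J$,

$$\mathrm{df}(n/\mathsf d)=\mathrm{Tr}\big[(I+\mathsf d\,\Sigma^{-1/2}\nabla^2J(\hat\theta)\Sigma^{-1/2})^{-1}\big],$$

so (6) is the equation predicted in [1, Appendix D].

Next we introduce unobservable counterparts of $\hat\tau$ and $\mathsf d$:

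$$\tau_\circ^2=\frac{\sigma^2+\|\hat\theta-\theta_0\|_\Sigma^2}{n},\qquad \mathsf d_\circ=\frac{n\tau_\circ}{\|r\|}.$$

Thus $\mathsf d_\circ^2$ is the ratio of test error to training error, and $\hat\tau/\tau_\circ=\mathsf d/\mathsf d_\circ$. Finally, let $\bar z=(z,z_0)\in\mathbb R^{p+1}$, where

$$z=\frac{\Sigma^{1/2}}{\tau_\circ}\Big(\hat\theta+\frac{\mathsf d_\circ}{n}\Omega X^{\mathsf T}r-\theta_0\Big)=\frac{\hat h}{\tau_\circ}+\frac{\hat v}{\|r\|},\qquad z_0=\frac{\sigma}{\tau_\circ}-\frac{\langle w,r\rangle}{\sigma\|r\|}. \tag{7}$$

**Theorem 3.1.** *For every Borel set $A\subseteq\mathbb R^{p+1}$, every $1\le D\le n$ and every $0\le\varepsilon\le1$,*

$$\mathbb P\Big(\bar z\in A,\ \ \mathsf d\le D,\ \ \big|\log(\hat\tau/\tau_\circ)\big|\ge\varepsilon\Big)\le6\sqrt D\;e^{-n\varepsilon^2/(3D)}\,\gamma_{p+1}(A). \tag{8}$$

*Without any restriction on $\mathsf d$, we have $\mathbb P(\bar z\in A)\le\sqrt{4\pi n}\,\gamma_{p+1}(A)$.*

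Taking $\varepsilon=0$ gives the inequality in the introduction. Taking $A=\mathbb R^{p+1}$ bounds the relative error of $n\hat\tau^2$ as an estimate of the test error. The two together control the observable estimator.

**Corollary 3.2.** *Let $\xi=\Sigma^{1/2}(\hat\theta^u-\theta_0)/\hat\tau$, $1\le D\le n$ and $0\le s\le\sqrt{n/D}$. For every 1-Lipschitz $F:\mathbb R^p\to\mathbb R$,*

$$\mathbb P\Big(|F(\xi)-\mathbb EF(Z)|>3s\sqrt D,\ \ \mathsf d\le D\Big)\le18\sqrt D\,e^{-s^2/3}. \tag{9}$$

*In particular, for every nonempty $S\subseteq\{1,\dots,p\}$ and all 1-Lipschitz $\psi_i:\mathbb R\to\mathbb R$,*

$$\mathbb P\Bigg(\Big|\frac1{|S|}\sum_{i\in S}\big(\psi_i(T_i)-\mathbb E\psi_i(Z)\big)\Big|>3s\sqrt{\frac{D\|R_{S,S}\|}{|S|}},\ \ \mathsf d\le D\Bigg)\le18\sqrt D\,e^{-s^2/3}. \tag{10}$$

These bounds apply in any asymptotic regime. Suppose $\mathbb P(\mathsf d\le D)\to1$ for a sequence $D$ with

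$$D\log(eD)=o\big(\min\{n,\ |S|/\|R_{S,S}\|\}\big).$$

Letting $s^2/\log(eD)$ diverge slowly in (10) shows that the empirical distribution of $(T_i)_{i\in S}$ tends to $\mathsf N(0,1)$. The fraction of the level-$(1-\alpha)$ confidence intervals in $S$ that cover then tends to $1-\alpha$. The set $S$ can be a vanishing fraction of all coordinates, such as the support of $\theta_0$.

Simultaneous inference needs no condition on $R$. The choice $F(\xi)=\max_i|T_i|$ in (9) gives $\max_i|T_i|\le\sqrt{2\log(2p)}+3s\sqrt D$ on $\{\mathsf d\le D\}$, outside an event of probability at most $18\sqrt De^{-s^2/3}$.

### 3.2 The exact law

For $(q,\rho)\in\mathbb R^p\times(0,\infty)$, write $h=h(q)$, $v=v(q)$, $P=P(q)$, and set

$$\bar h=(h,\sigma),\qquad L=\|\bar h\|,\qquad \bar v=\Big(v,\,-\frac{\rho^2+\langle v,h\rangle}{\sigma}\Big),\qquad m=\frac{\sqrt n\,\rho}{L},$$

$$\mathcal Z(q,\rho)=\frac{\bar v}{\rho}+\sqrt n\,\frac{\bar h}{L}.$$

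By construction,

$$\langle\bar v,\bar h\rangle=-\rho^2,\qquad \rho=\sqrt nL-\langle\mathcal Z,\bar h\rangle,\qquad \|\mathcal Z\|^2=\frac{\|\bar v\|^2}{\rho^2}-2m+n. \tag{11}$$

At the random point $(\hat q,\|r\|)$ we have $L=\sqrt n\,\tau_\circ$, $m=n/\mathsf d_\circ$ and $\mathcal Z=\bar z$.

Put $b=v/\rho$ and $B=I_p-hh^{\mathsf T}/L^2\succ0$, and define the polynomial

$$\Pi(x)=\det\big(I-P+(bb^{\mathsf T}+xB)P\big)=\sum_j\pi_jx^j. \tag{12}$$

Its coefficients are nonnegative and not all zero, by Lemma 3.6.

**Theorem 3.3.** *The map $\mathcal Z$ is injective. The law of $\bar z$ has a density with respect to $\gamma_{p+1}$, which vanishes outside the range of $\mathcal Z$. At the point $\mathcal Z(q,\rho)$ it equals $\kappa_nQ(m)$, where*

$$Q(x)=\sum_j\frac{\pi_jx^j}{\Pi(x)}\,\mathrm{Poi}_x(n-1-j),\qquad \kappa_n=\sqrt{2n}\;\Gamma\Big(\frac{n+1}2\Big)\Big(\frac{2e}{n}\Big)^{n/2}. \tag{13}$$

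For the Lasso, $P$ projects onto a subspace $V$ of dimension $k=\|\hat\theta\|_0$. Let $b_V$ and $B_V$ be the compressions of $b$ and $B$ to $V$, and let $\beta=\langle b_V,B_V^{-1}b_V\rangle$. Then $\Pi(x)=x^{k-1}(x+\beta)\det B_V$, and only two terms remain:

$$Q(m)=\frac{m}{m+\beta}\,\mathrm{Poi}_m(n-k-1)+\frac{\beta}{m+\beta}\,\mathrm{Poi}_m(n-k). \tag{14}$$

### 3.3 Proof outline

The first lemma is a Kac–Rice formula. The Hessian of the loss is conditionally a Wishart matrix plus a rank-one term, so the expected determinant can be evaluated exactly.

**Lemma 3.4.** *Almost surely, $\hat\theta$ is unique and $r\ne0$. With $c_n=2^{1-n/2}/\Gamma(n/2)$, the pair $(\hat q,\|r\|)$ has Lebesgue density*

$$\frac{c_n}{(2\pi)^{p/2}\,\sigma\rho^p}\Big(\frac\rho L\Big)^{n-1}\exp\Big(-\frac{\|\bar v\|^2}{2\rho^2}\Big)\sum_{j\le n-1}\frac{(n-1)!}{(n-1-j)!}\,\pi_j. \tag{15}$$

The second lemma shows that the same polynomial gives the Jacobian of $\mathcal Z$.

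**Lemma 3.5.** *For any two points $(q,\rho)$ and $(q',\rho')$,*

$$(\rho-\rho')^2+\frac{\sqrt n}{2}(\rho L'+\rho'L)\Big\|\frac{\bar h}{L}-\frac{\bar h'}{L'}\Big\|^2\le\big\langle\mathcal Z-\mathcal Z',\ \rho'\bar h-\rho\bar h'\big\rangle. \tag{16}$$

*The map $\mathcal Z$ is injective and locally Lipschitz. Its Jacobian determinant has absolute value $\Pi(m)/(\sigma\rho^p)$ almost everywhere.*

These two lemmas give Theorem 3.3. The third locates the peak of the weight $Q$ near $n/\mathsf d$, which leads to Theorem 3.1.

**Lemma 3.6.** *The polynomial $\Pi$ has nonnegative coefficients. For $x>0$, we have $\Pi(x)>0$ and*

$$\mathrm{df}(x)-2\le\frac{x\Pi'(x)}{\Pi(x)}\le\mathrm{df}(x).$$

Theorem 2.2 then follows by transferring properties of a Gaussian vector to $\bar z$.

## 4 Discussion

### 4.1 Comparison with the Gaussian min-max theorem

The method of [10, 11, 12] compares the optimal value of (1) with that of an auxiliary problem. After replacing a $\chi$ variable by $\sqrt n$, this problem is

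$$\min_h\ \Big\{\tfrac12\Big(\sqrt n\,\|(h,\sigma)\|-\langle g,(h,\sigma)\rangle\Big)_+^2+f(h)\Big\},\qquad g\sim\gamma_{p+1}.$$

Passing from optimal values to minimizers and subgradients requires stability estimates, which is where assumptions on the model enter.

By (7) and (11), for $g=\bar z$ the gradient of the first term at $\hat h$ is $-\hat v$. So $\hat h$ solves the auxiliary problem exactly, and Theorem 3.3 identifies the law of the input for which it does. No stability estimate is needed, and the comparison applies to arbitrary measurable events. In particular it transfers *anti*-concentration, on which the necessity of (4) rests.

### 4.2 Role of the factor $\mathsf d$

Formula (14) gives a finite-sample explanation of the correction in (2). The Gaussian density appears when one debiases with $\mathsf d_\circ=n/m$. The Poisson weight then forces $n-\|\hat\theta\|_0$ to be close to $m$, on the scale $\sqrt m$ up to a logarithm.

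The two factors $\sqrt D$ in our bounds cannot be replaced by smaller powers. Consider least squares, the limit of the Lasso as $\lambda\downarrow0$, with $1\ll n-p\le p$. Then $\mathsf d=n/(n-p)$. Moreover, $\|\hat h\|^2/\sigma^2$ is distributed as $\chi^2_p/\chi^2_{n-p+1}$, independently of $\|r\|^2/\sigma^2\sim\chi^2_{n-p}$.

It follows that $\|z\|^2$ has standard deviation of order $\sqrt{n-p}$. With probability $1/2$, the vector $z$ therefore lies in a spherical shell of Gaussian measure $O(\mathsf d^{-1/2})$, which matches the prefactor in (8). Also, $\|\xi\|$ fluctuates on the scale $\sqrt{\mathsf d}$, which matches the deviation scale in (9).

## 5 Proofs

We use the area formula [25] in the following form. For a locally Lipschitz map $\Psi$ from an open subset of $\mathbb R^N$ to $\mathbb R^N$, and a measurable $g\ge0$,

$$\int g(x)\,|\det\nabla\Psi(x)|\,dx=\int\sum_{x:\Psi(x)=a}g(x)\,da.$$

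In particular, almost every $a$ has at most countably many preimages.

### 5.1 Proof of Lemma 3.4

Let $G=X\Sigma^{-1/2}$ and $\bar G=[G,\,-w/\sigma]$. The matrix $\bar G$ has i.i.d. standard normal entries. Problem (1) amounts to minimizing

$$\Phi(h)=\tfrac12\|w-Gh\|^2+f(h),$$

and the residual at $h$ is $-\bar G\bar h$. A finite convex function with a unique minimizer grows at least linearly. Hence $\Phi(h)-\langle a,h\rangle$ has minimizers for all small $a$. By strict convexity of the squared norm, they share the same residual.

*Uniqueness.* If $r=0$, then $0\in\partial f(\hat h)$. So $\hat h$ is the deterministic minimizer of $f$ and $w=G\hat h$, an event of probability zero.

Suppose $r\ne0$, and put $\rho=\|r\|$. For a minimizer with parameter $q$, we have $\bar G^{\mathsf T}r=\bar v$, and therefore

$$\bar G=\frac{r\bar v^{\mathsf T}}{\rho^2}+W,\qquad W^{\mathsf T}r=0,\quad W\bar h=0.$$

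Choose smooth local orthonormal frames of $r^\perp$ and $\bar h^\perp$. On each of countably many charts, this expresses $\bar G$ as a locally Lipschitz function of $(q,r,W)$, which has $p+n+(n-1)p=n(p+1)$ coordinates. By the area formula, almost every $\bar G$ has at most countably many such representations. The set of minimizers is convex, so it is almost surely a single point.

*Kac–Rice formula.* Fix $\bar G$, and define

$$r(q)=w-Gh(q),\qquad \Psi(q)=v(q)-G^{\mathsf T}r(q).$$

The map $\Psi$ is Lipschitz, with

$$\det\nabla\Psi=\det(I-P+G^{\mathsf T}GP)=\det(I-P+P^{1/2}G^{\mathsf T}GP^{1/2})\ge0.$$

Let $\psi\ge0$ be continuous with compact support in $\mathbb R^p\times(0,\infty)$. Let $k_\eta$ be a continuous probability density supported in the ball of radius $\eta$. The area formula gives

$$\int k_\eta(a)\sum_{q:\Psi(q)=a}\psi(q,\|r(q)\|)\,da=\int k_\eta(\Psi(q))\,\psi(q,\|r(q)\|)\det\nabla\Psi(q)\,dq. \tag{17}$$

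The solutions of $\Psi(q)=a$ are the points $h+a+G^{\mathsf T}(w-Gh)$, where $h$ minimizes $\Phi(h)-\langle a,h\rangle$. They form a convex set, which is nonempty for small $a$.

The right side of (17) is finite, so the sum is finite for almost every $a$ with $k_\eta(a)>0$. For such $a$, either the solution is unique or, by continuity, $\psi$ vanishes at all solutions. In both cases the sum equals the value of $\psi$ at any one solution. The left side is therefore at most $\sup\psi$.

When $\hat h$ is unique, all solutions tend to $\hat q$ as $a\to0$. By bounded convergence, the expectation of the left side tends to $\mathbb E\psi(\hat q,\|r\|)$ as $\eta\to0$.

*The Gaussian calculation.* Now fix $q$. We have $r(q)=-\bar G\bar h\sim\mathsf N(0,L^2I_n)$, so $\rho=\|r(q)\|$ has density

$$c_nL^{-1}(\rho/L)^{n-1}e^{-\rho^2/(2L^2)}.$$

The restriction of $\bar G$ to $\bar h^\perp$ is independent of $r(q)$. Given $r(q)$, we therefore have

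$$\bar G^{\mathsf T}r(q)=-\frac{\rho^2}{L^2}\,\bar h+\rho\,\zeta,$$

with $\zeta$ standard Gaussian on $\bar h^\perp$.

Projection from $\bar h^\perp$ onto the first $p$ coordinates has determinant $\sigma/L$ in absolute value. When $G^{\mathsf T}r(q)=v$, we have $\|\zeta\|^2=\|\bar v\|^2/\rho^2-\rho^2/L^2$. The joint density of $(G^{\mathsf T}r(q),\|r(q)\|)$ at $(v,\rho)$ is thus

$$\frac{c_n}{(2\pi)^{p/2}\sigma\rho^p}\Big(\frac\rho L\Big)^{n-1}e^{-\|\bar v\|^2/(2\rho^2)}. \tag{18}$$

Condition on $r(q)$ and on $G^{\mathsf T}r(q)=v$. Splitting $\mathbb R^n$ into the span of $r(q)$ and its orthogonal complement gives

$$G^{\mathsf T}G=bb^{\mathsf T}+\sum_{i=1}^{n-1}g_ig_i^{\mathsf T},\qquad g_i\ \text{i.i.d. }\mathsf N(0,B).$$

A determinant is affine under rank-one updates. For every square matrix $M$, this gives

$$\mathbb E\det(M+g_ig_i^{\mathsf T}P)=(1+\partial_x)\det(M+xBP)\big|_{x=0}.$$

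Applying this identity $n-1$ times, the conditional expectation of $\det\nabla\Psi(q)$ is

$$(1+\partial_x)^{n-1}\Pi(0)=\sum_{j\le n-1}\frac{(n-1)!}{(n-1-j)!}\,\pi_j. \tag{19}$$

Formulas (18) and (19) hold for an arbitrary value of $v$, and their product is continuous in $(h,v,P,\rho)$. The expectation of the right side of (17) is the integral of this product, evaluated at $v(q)-a$, against $k_\eta(a)\psi(q,\rho)\,da\,dq\,d\rho$. Since $\|P\|\le1$ and $\psi$ has compact support, dominated convergence applies as $\eta\to0$. This gives (15). ∎

### 5.2 Proof of Lemma 3.5

Write $\bar e=\bar h/L$, so that $\bar v=\rho(\mathcal Z-\sqrt n\,\bar e)$. By (11),

$$\langle\bar v,\bar h'\rangle=\rho\Big[\langle\mathcal Z-\mathcal Z',\bar h'\rangle-\rho'+\frac{\sqrt nL'}2\|\bar e-\bar e'\|^2\Big],$$

and the same identity holds with the two points exchanged. The last coordinate of $\bar h-\bar h'$ is zero, so monotonicity of $\partial f$ gives

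$$0\le\langle\bar v-\bar v',\bar h-\bar h'\rangle=-\rho^2-\rho'^2-\langle\bar v,\bar h'\rangle-\langle\bar v',\bar h\rangle.$$

Substitution proves (16).

If $\mathcal Z=\mathcal Z'$, then (16) gives $\rho=\rho'$ and $\bar e=\bar e'$. The last coordinate of $\bar e$ is $\sigma/L$, so $h=h'$. It follows that $v=v'$ and $q=q'$.

The local Lipschitz property is clear from the definition. To find the Jacobian, write $\mathcal Z=(x,x_0)$. Then

$$x=\frac v\rho+\frac{\sqrt n\,h}L,\qquad \sigma x_0+\langle x,h\rangle=\sqrt nL-\rho.$$

Using $dh=P\,dq$, $dv=(I-P)\,dq$ and $d(h/L)=B\,dh/L$, we obtain

$$\rho\,dx=(I-P+mBP)\,dq-b\,d\rho,\qquad \sigma\,dx_0+\langle h,dx\rangle=-b^{\mathsf T}P\,dq-d\rho.$$

The absolute Jacobian determinant is therefore

$$\frac1{\sigma\rho^p}\left|\det\begin{pmatrix}I-P+mBP&-b\\-b^{\mathsf T}P&-1\end{pmatrix}\right|=\frac{\Pi(m)}{\sigma\rho^p},$$

by the Schur complement formula. ∎

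### 5.3 Proof of Lemma 3.6

Sylvester's determinant identity gives $\Pi(x)=\det(M+xN)$, where

$$M=I-P+P^{1/2}bb^{\mathsf T}P^{1/2},\qquad N=P^{1/2}BP^{1/2}.$$

Both matrices are positive semidefinite, and $M+xN\succ0$ for $x>0$ because $B\succ0$. Diagonalizing them simultaneously by a congruence shows that $\Pi$ is a positive multiple of a product of linear factors with nonnegative coefficients.

Furthermore,

$$\frac{x\Pi'(x)}{\Pi(x)}=\mathrm{Tr}\big[xN^{1/2}(M+xN)^{-1}N^{1/2}\big]=p-\mathrm{Tr}\big[M^{1/2}(M+xN)^{-1}M^{1/2}\big].$$

Both matrices in brackets have spectrum in $[0,1]$. With the pair $(I-P,P)$ in place of $(M,N)$, these trace expressions equal $\mathrm{df}(x)$.

We pass from $(I-P,P)$ to $(M,N)$ in two steps. Increasing $I-P$ to $M$ lowers the first bracketed matrix by a positive semidefinite matrix of rank at most one and norm at most one. Decreasing $P$ to $N$ then raises the second bracketed matrix in the same way. Each step lowers the expression by an amount in $[0,1]$. ∎

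### 5.4 Proof of Theorem 3.3

By Lemma 3.5 and the area formula, the Lebesgue density of $\bar z$ is (15) divided by $\Pi(m)/(\sigma\rho^p)$. Substitute $\rho/L=m/\sqrt n$ and the last identity in (11). The result is

$$\frac{e^{-\|\bar z\|^2/2}}{(2\pi)^{(p+1)/2}}\cdot\Big[\sqrt{2\pi}\,c_n\,(n-1)!\;n^{(1-n)/2}e^{n/2}\Big]\cdot\frac{m^{n-1}e^{-m}}{\Pi(m)}\sum_{j\le n-1}\frac{\pi_j}{(n-1-j)!}.$$

The last factor is $Q(m)$. The bracket equals $\kappa_n$, by the duplication formula $(n-1)!=2^{n-1}\pi^{-1/2}\,\Gamma(n/2)\,\Gamma((n+1)/2)$. ∎

### 5.5 Proof of Theorem 3.1

Let $g(x)=\Gamma(x+\frac12)(e/x)^x$. The digamma function is concave, and its integral over $[x,x+1]$ is $\log x$. Its value at $x+\frac12$ is therefore at least $\log x$, so $g$ is nondecreasing. Also $g(\frac12)=\sqrt{2e}$, and $g(\infty)=\sqrt{2\pi}$ by Stirling's formula. Consequently,

$$\kappa_n=\sqrt{2n}\,g(n/2)\le\sqrt{4\pi n},\qquad \sup_{x>0}\sqrt x\;\mathrm{Poi}_x(j)=\frac1{g(j+\frac12)}\le\frac1{\sqrt{2e}}\quad(j\ge0).$$

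Since $Q(x)$ is a mixture of Poisson probabilities, $Q(x)\le\min\{1,(2ex)^{-1/2}\}$. The bound $Q\le1$ proves the last assertion of the theorem.

For (8), put $\hat m=n/\mathsf d$ and $\ell=\log(m/\hat m)=\log(\hat\tau/\tau_\circ)$. Both are functions of $\bar z$, because $\mathcal Z$ is injective. With $\Pi$ held fixed, $Q(x)$ is a constant multiple of $x^{n-1}e^{-x}/\Pi(x)$. The function $t\mapsto\log\Pi(e^t)$ is convex, since $\Pi$ has nonnegative coefficients. Hence

$$Q(m)\le Q(\hat m)\exp\Big\{\Big(n-1-\frac{\hat m\,\Pi'(\hat m)}{\Pi(\hat m)}\Big)\ell-\hat m(e^\ell-1)\Big\}.$$

By (6) and Lemma 3.6, the coefficient of $\ell$ lies in $[\hat m-1,\hat m+1]$. Let $\varphi(\ell)=e^\ell-1-\ell$, and note that $|\ell|\le1+\varphi(\ell)$. We obtain

$$\kappa_nQ(m)\le\sqrt{2\pi\mathsf d/e}\;\exp\{|\ell|-\hat m\varphi(\ell)\}\le\sqrt{2\pi\mathsf d/e}\;\exp\{1-(\hat m-1)\varphi(\ell)\}.$$

On the event in (8), we have $\hat m\ge n/D\ge1$ and $\varphi(\ell)\ge\varepsilon^2/3$. There the density is at most

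$$\sqrt{2\pi/e}\;e^{4/3}\sqrt D\,e^{-n\varepsilon^2/(3D)}.$$

The numerical constant is less than $6$. Integrating over $A$ proves (8). ∎

### 5.6 Proof of Corollary 3.2

We have $\xi=\hat h/\hat\tau+\hat v/\|r\|$. By (7),

$$\xi-z=(e^{-\ell}-1)\,\hat h/\tau_\circ,\qquad \|\hat h\|/\tau_\circ\le\sqrt n. \tag{20}$$

Take $\varepsilon=s\sqrt{D/n}\le1$. If $|\ell|<\varepsilon$, then $\|\xi-z\|\le2s\sqrt D$. By (8), the event $\{|\ell|\ge\varepsilon,\ \mathsf d\le D\}$ has probability at most $6\sqrt De^{-s^2/3}$.

By Gaussian concentration and (8) with $\varepsilon=0$, the event $\{|F(z)-\mathbb EF(Z)|>s,\ \mathsf d\le D\}$ has probability at most $12\sqrt De^{-s^2/2}$. These two bounds prove (9).

The unit vectors $u_i=\Sigma^{-1/2}e_i/\sqrt{\Omega_{ii}}$ have Gram matrix $R$, and $T_i=\langle u_i,\xi\rangle$. By Cauchy–Schwarz, the function $x\mapsto|S|^{-1}\sum_{i\in S}\psi_i(\langle u_i,x\rangle)$ has Lipschitz constant at most $(\|R_{S,S}\|/|S|)^{1/2}$. This gives (10). ∎

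### 5.7 Proof of Theorem 2.2

Throughout, $\rho=\|r\|$ and $\bar h=(\hat h,\sigma)$, except where we vary the point $(q,\rho)$.

#### 5.7.1 The factor $\mathsf d$ is bounded

Šidák's inequality [26] states that a centered Gaussian vector $(Y_i)$ satisfies $\mathbb P(\max_i|Y_i|\le M)\ge\prod_i\mathbb P(|Y_i|\le M)$. Fix $\eta>0$. By (i) and (iii), there is a constant $M=M(\eta)$ such that

$$\mathcal K=\{x:\|\Sigma^{1/2}x\|_\infty\le M\}\quad\text{satisfies}\quad\gamma_p(\mathcal K)\ge e^{-\eta^2n/8}.$$

Gaussian concentration for the lower tail of $\mathrm{dist}(Z,\mathcal K)$ gives $\mathbb E\,\mathrm{dist}(Z,\mathcal K)\le\eta\sqrt n/2$. The upper tail then gives $\mathbb P(\mathrm{dist}(Z,\mathcal K)>\eta\sqrt n)\le e^{-\eta^2n/8}$.

By the last assertion of Theorem 3.1, events of exponentially small Gaussian measure have vanishing probability for $\bar z$. Hence, with probability tending to one,

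$$\mathrm{dist}(z,\mathcal K)\le\eta\sqrt n,\qquad |\sigma z_0-\langle z,\Sigma^{1/2}\theta_0\rangle|\le\eta n.$$

On this event,

$$\langle\bar z,\bar h\rangle\le\eta\sqrt n\,\|\hat\theta\|_\Sigma+M\|\hat\theta\|_1+\eta n.$$

We have $\tau_\circ\ge\sigma/\sqrt n\ge c$ and $\|\hat\theta\|_\Sigma\le\sqrt n\,\tau_\circ+\|\theta_0\|_\Sigma\le C\sqrt n\,\tau_\circ$, with constants that do not depend on $\eta$. For a small enough fixed $\eta$, the identity $\rho=n\tau_\circ-\langle\bar z,\bar h\rangle$ from (11) therefore gives

$$\rho\ge n\tau_\circ/2-M\|\hat\theta\|_1. \tag{21}$$

The Lasso optimality conditions give $n\lambda\|\hat\theta\|_1=\langle r,y-r\rangle\le\rho\|y\|$. Comparison with $\theta=0$ gives $\rho\le\|y\|$. Since $\|y\|^2\sim(\sigma^2+\|\theta_0\|_\Sigma^2)\chi^2_n$, we have $\|y\|\le Cn$ with probability tending to one. Thus $\|\hat\theta\|_1\le C\rho$ and $\rho\le Cn$. Combining these with (21), with probability tending to one,

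$$c\le\tau_\circ\le C,\qquad cn\le\rho\le Cn,\qquad\|\hat\theta\|_1\le Cn. \tag{22}$$

In particular $m=\rho/\tau_\circ\ge cn$. Where $n-\|\hat\theta\|_0<m/2$, formula (14) and the Poisson lower tail give $Q(m)\le e^{-m/8}$. By Theorem 3.3, this event has vanishing probability. Hence $\mathbb P(\mathsf d\le D)\to1$ for a constant $D$.

Theorem 3.1 now yields

$$\frac{\hat\tau}{\tau_\circ}=\frac{\mathsf d}{\mathsf d_\circ}=1+O_{\mathbb P}(n^{-1/2}),\qquad \mathbb P(\bar z\in A)\le6\sqrt D\,\gamma_{p+1}(A)+o(1), \tag{23}$$

uniformly over Borel sets $A$. In particular, any sequence of functions of $\bar z$ that is bounded in probability under $\gamma_{p+1}$ is also bounded in probability under $\mathbb P$.

#### 5.7.2 Part (a)

Let $\mathcal G$ be the image under $\mathcal Z$ of the set of pairs $(q,\rho)$ with $L\le C\sqrt n$ and $cn\le\rho\le Cn$. By (22), $\mathbb P(\bar z\in\mathcal G)\to1$.

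Take two such pairs, and write $\bar e=\bar h/L$ as before. Comparing the last coordinates of $\bar e$ and $\bar e'$ gives

$$|L-L'|\le\frac{LL'}{\sigma}\|\bar e-\bar e'\|\le C\sqrt n\,\|\bar e-\bar e'\|,$$

and hence $\|\bar h-\bar h'\|\le C\sqrt n\,\|\bar e-\bar e'\|$. With $\Delta=|\rho-\rho'|+n\|\bar e-\bar e'\|$, inequality (16) implies

$$\Delta^2\le C\sqrt n\,\Delta\,\|\mathcal Z-\mathcal Z'\|.$$

So $\rho/n$ and $\tau_\circ=L/\sqrt n$ are $Cn^{-1/2}$-Lipschitz functions of $\bar z$ on $\mathcal G$.

Extend both functions to $\mathbb R^{p+1}$ with the same Lipschitz constant. By Gaussian concentration and (23), each is within $O_{\mathbb P}(n^{-1/2})$ of a deterministic number. Together with (22) and (23), this defines $\tau_p,d_p\in[c,C]$ that approximate both $(\tau_\circ,\mathsf d_\circ)$ and $(\hat\tau,\mathsf d)$ to order $n^{-1/2}$.

The vector $H(x)$ is the unique $h$ with $(n/d_p)(\tau_px-h)\in\partial f(h)$, and $H$ is $\tau_p$-Lipschitz. Since $\hat v\in\partial f(\hat h)$, we have $\hat h=H(z')$, where

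$$\tau_pz'=\hat h+\frac{d_p}{n}\hat v=\tau_\circ z+\frac{d_p-\mathsf d_\circ}{n}\hat v.$$

Now $\|z\|=O_{\mathbb P}(\sqrt n)$ and $\|\hat v\|=\rho\|z-\hat h/\tau_\circ\|=O_{\mathbb P}(n^{3/2})$. Therefore $\|z'-z\|=O_{\mathbb P}(1)$ and $\|\hat h-H(z)\|=O_{\mathbb P}(1)$.

The Gaussian Poincaré inequality and (23) give

$$\|H(z)\|=(\mathbb E\|H(Z)\|^2)^{1/2}+O_{\mathbb P}(1).$$

By (22), it follows that $\mathbb E\|H(Z)\|^2=O(n)$. The same inequality gives

$$\mathrm{Var}\,\langle Z,H(Z)\rangle\le2\,\mathbb E\|H(Z)\|^2+2\tau_p^2\,p=O(n).$$

Since $\sigma z_0=O_{\mathbb P}(\sqrt n)$, we conclude that

$$\|\hat h\|^2=\mathbb E\|H(Z)\|^2+O_{\mathbb P}(\sqrt n),\qquad\langle\bar z,\bar h\rangle=\mathbb E\langle Z,H(Z)\rangle+O_{\mathbb P}(\sqrt n).$$

Substitute these into the exact identities

$$n\tau_\circ^2=\sigma^2+\|\hat h\|^2,\qquad\frac1{\mathsf d_\circ}=1-\frac{\langle\bar z,\bar h\rangle}{n\tau_\circ}.$$

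The errors in (5) are deterministic and $O_{\mathbb P}(n^{-1/2})$, so they are $O(n^{-1/2})$.

#### 5.7.3 Part (b)

If (4) holds, then $\|R\|/p\to0$. The conclusion follows from (10), with $S=\{1,\dots,p\}$ and $s\to\infty$ slowly.

Conversely, suppose that the empirical distribution of the $T_i$ tends to $\mathsf N(0,1)$, while $\|R\|\ge c_0p$ along a subsequence for some $c_0>0$. Put $\zeta_i=\langle u_i,z\rangle$. By (20), (22), (23), assumption (iii) and the bound $\Omega_{ii}\ge1/\Sigma_{ii}\ge c$,

$$\frac1p\sum_i|T_i-\zeta_i|=\Big|\frac1{\hat\tau}-\frac1{\tau_\circ}\Big|\;\frac1p\sum_i\frac{|\hat\theta_i-\theta_{0,i}|}{\sqrt{\Omega_{ii}}}=O_{\mathbb P}(n^{-1/2}).$$

So the empirical distribution of the $\zeta_i$ also tends to $\mathsf N(0,1)$.

Under the Gaussian measure, $p^{-1}\sum_i\zeta_i^4$ has mean $3$. By (23), it is $O_{\mathbb P}(1)$. Truncation then gives $p^{-1}\sum_i\zeta_i^2\to1$ in probability.

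On the other hand, under the Gaussian measure, $p^{-1}\sum_i\zeta_i^2$ is the sum of $(\|R\|/p)\chi_1^2$ and an independent variable. Along the subsequence, it lies in $[1-\eta,1+\eta]$ with probability at most $\sqrt{2\eta/c_0}$. By (23),

$$\mathbb P\Big(\Big|\frac1p\sum_i\zeta_i^2-1\Big|\le\eta\Big)\le6\sqrt{2D\eta/c_0}+o(1).$$

For small $\eta$, this is a contradiction.

#### 5.7.4 Part (c)

For every orthogonal matrix $O$, the map $(X,w)\mapsto(OX,Ow)$ preserves the law of the data, leaves $\hat\theta$ unchanged, and sends $r$ to $Or$. Hence $r/\|r\|$ is uniform on the sphere. The empirical distribution of

$$\frac{\mathsf d\,r_i}{\hat\tau\sqrt n}=\frac{\sqrt n\,r_i}{\|r\|}$$

therefore tends to $\mathsf N(0,1)$. Thus the second requirement of Definition 2.1 holds exactly when $\hat\tau/\tau\to1$ in probability. By (a), it holds for $\tau=\tau_p$.

Assume (4). For a bounded Lipschitz function $\psi$ on $\mathbb R^3$, apply (10) to $\psi_i(t)=\psi(\theta_{0,i},t,\Omega_{ii})$. This shows that the empirical distribution of $(\theta_{0,i},T_i,\Omega_{ii})$ tends to the law of $(\Theta_0,Z,\Upsilon)$, with $Z$ independent of the other two. Since $\hat\tau/\tau_p\to1$, the continuous mapping theorem gives the first requirement.

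Conversely, suppose that a standard distributional limit holds. Then $\hat\tau/\tau\to1$. Since $\Omega_{ii}\ge c$, the continuous mapping theorem shows that the empirical distribution of the $T_i$ tends to $\mathsf N(0,1)$. Part (b) gives (4). ∎
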